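# The Reservation Price of Irreversible Reinsurance under Dividend Ratcheting with a Large Dividend Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer in the Brownian risk model pays dividends at a nondecreasing rate chosen from an interval $[0,\bar c]$. It may buy proportional reinsurance, at a nonnegative markup, that can never be cancelled. We ask for the critical markup above which this option adds nothing to the expected discounted dividends. For cancellable cover and a large cap $\bar c$, the answer is the insurer's own profit rate $m$. For irreversible cover, we give an exact formula valid for all sufficiently large caps. The critical markup is then asymptotic to a constant times $\bar c^{-\nu}$, where
$$\nu=D+2+\sqrt{D(D+2)},\qquad D=1+\frac{4m^2}{3q\sigma^2},$$
$\sigma$ is the volatility and $q$ is the discount rate. At any fixed fraction (below one) of the critical markup, the largest value of the option is of order $\bar c^{-2\nu}$, and we identify its leading term. Without a cap, irreversible reinsurance is worthless even at zero markup.

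## 1 Introduction

In the problem of de Finetti (1957), an insurer chooses its dividends to maximize their expected present value up to ruin. Højgaard and Taksar (1999) added proportional reinsurance in the Brownian model. For unrestricted dividends, Taksar and Zhou (1998) found when such cover is bought: exactly when the reinsurer's markup is smaller than the insurer's profit rate. In these papers, both decisions can be revised at any time.

A ratcheting constraint, in the spirit of Dybvig (1995), forbids dividend cuts. It was studied for insurers by Albrecher, Bäuerle and Bladt (2018) and by Albrecher, Azcue and Muler (2020, 2022). The 2022 paper introduced curve strategies in the Brownian model and derived a differential equation for the curve. Guan and Xu (2024) proved that a curve strategy is optimal when the cap on the dividend rate does not exceed the drift. Guan and Xu (2026) treat the Cramér–Lundberg model with capital injection. Large caps were considered by Albrecher, Azcue and Muler (2023), who found the limit of the highest dividend threshold under drawdown constraints.

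Reinsurance that cannot be cancelled was studied under other objectives by Brachetta and Ceci (2021), Yan, Park and Wong (2022), and Federico, Ferrari and Torrente (2024). Boonen and Dela Vega (2024) combined it with dividend ratcheting. They analyze the Hamilton–Jacobi–Bellman equation and threshold strategies for finite sets of levels, and they examine the order in which the two controls move.

In this work, we ask a question about their model that precedes the choice of thresholds: *how much would the insurer pay for irreversible cover at all?* We let both controls take values in intervals. The cap on the dividend rate, which looks like a technical bound, turns out to decide the answer.

Our contributions are twofold. First, we determine the critical markup. For cancellable cover, the Taksar–Zhou threshold survives ratcheting once the cap exceeds an explicit level. For irreversible cover and all sufficiently large caps, the critical markup is a ratio of two derivatives of the value function without reinsurance. It decays like $\bar c^{-\nu}$, where $\nu>3+\sqrt3$ varies continuously with the parameters.

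Second, we find the asymptotic value of the option as the cap grows. This value is realized by buying cover at new minima of the reserve, within a distance of order $\bar c^{-\nu}$ from ruin. It follows that the option is worthless when there is no cap. To our knowledge, the exponent $\nu$ is new even for ratcheting without reinsurance, where it measures the marginal value of the cap.

Section 2 describes the model and Section 3 states the main results. Section 4 derives the marginal value of retention. Section 5 gives illustrations and Section 6 concludes. Appendix A proves the intermediate results and Appendix B proves the main results.

## 2 Model

Let $W$ be a standard Brownian motion with its augmented filtration. As in Boonen and Dela Vega (2024), the reserve under a retention level $A$ and a dividend rate $C$ satisfies
$$dX_t=[\mu A(t)-b-C(t)]\,dt+\sigma A(t)\,dW_t,\qquad X_0=x\ge0 .$$
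Put $m:=\mu-b$, so that the drift is $mA-b(1-A)-C$. Thus $m$ is the insurer's profit rate without reinsurance, and $b$ is the *markup* that the reinsurer charges over the insurer's own price. We fix $m,\sigma,q>0$ and vary $b\ge0$, with $\mu=m+b$.

The retention takes values in $\mathscr A=[\underline a,1]$, where $0\le\underline a<1$. The dividend rate takes values in $\mathscr C=[0,\bar c]$, where $\bar c>0$. We write $\bar c=\infty$ for $\mathscr C=[0,\infty)$. Given $c\in\mathscr C$, a policy is admissible if it is adapted and right-continuous, $A$ is nonincreasing, and $C$ is nondecreasing with $C(0)\ge c$. Its payoff is
$$J(x;A,C)=\mathbb E\int_0^{\tau}e^{-qt}C(t)\,dt,\qquad \tau=\inf\{t\geq0:X_t\le0\}.$$
Since $b\ge0$, defining ruin by $X_t<0$ gives the same payoff.

We compare three value functions:

- $V(x,c)$, the supremum over admissible policies;
- $V^0(x,c)$, the supremum with $A\equiv1$, which does not depend on $b$;
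- $V^{\rm rev}(x,c)$, the supremum when $A$ is any progressively measurable $\mathscr A$-valued process.

Clearly $V^0\le V\le V^{\rm rev}$. The largest value of the reinsurance option and the critical markup are
$$G(b,\bar c):=\sup_{x,c}\,[V(x,c)-V^0(x,c)],\qquad b^*(\bar c):=\sup\{b\ge0:G(b,\bar c)>0\}.$$
Raising $b$ lowers every reserve path, so $G$ is nonincreasing in $b$.

Write $\mathcal L^{a,c}\varphi:=\frac12\sigma^2a^2\varphi_{xx}+(\mu a-b-c)\varphi_x-q\varphi+c$. We use the following verification lemma.

**Lemma 2.1.** *Let $\bar c<\infty$, and let $\Phi\ge0$ be defined on $[0,\infty)\times[a_0,1]\times[c_0,\bar c]$. Suppose that $\Phi,\Phi_x,\Phi_{xx}$ are continuous, that $\Phi$ is nondecreasing in $a$ and nonincreasing in $c$, and that $\mathcal L^{a,c}\Phi\le0$. Then $J(x;A,C)\le\Phi(x,1,c)$ for every admissible policy with $A\ge a_0$ and $C\ge c\ge c_0$. If $\Phi$ does not depend on $a$, then $A$ need not be monotone.*

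## 3 Main Results

We begin with the benchmark of cancellable cover.

**Theorem 3.1.** *Let $\bar c<\infty$. Then $V^{\rm rev}\equiv V^0$ if and only if*
$$b\ge b^{\rm rev}(\bar c):=\max\Big\{m,\ \sqrt{(m-\bar c)^2+2q\sigma^2}-\bar c\Big\}.$$
*In particular, $b^{\rm rev}(\bar c)=m$ when $2m\bar c\ge q\sigma^2$. Moreover, $0<b^*(\bar c)\le b^{\rm rev}(\bar c)$, and the two are equal when $2m\bar c\le q\sigma^2$.*

The square-root threshold is of the same kind as that of Federico, Ferrari and Torrente (2024, Proposition 4.1). Irreversibility matters for the critical markup only at larger caps. Define
$$D:=1+\frac{4m^2}{3q\sigma^2},\qquad \nu:=D+2+\sqrt{D(D+2)},\qquad f(m,\bar c):=V^0_x(0,0).$$
Thus $f$ is the value of the first unit of capital to an insurer without reinsurance. We show in Section 4 that, as $\bar c\to\infty$, $f$ and $\partial_mf$ have positive limits $f_\infty$ and $f_\infty'$.

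**Theorem 3.2.** *There are constants $\bar c_0,\Lambda\in(0,\infty)$, depending only on $m,\sigma,q$, with the following properties. For $\bar c_0\le\bar c<\infty$, we have $V\equiv V^0$ if and only if $b\ge b^*(\bar c)$, and*
$$b^*(\bar c)=\frac{\bar c\,\partial_{\bar c}f(m,\bar c)}{\partial_mf(m,\bar c)}.$$
*Furthermore, $b^*(\bar c)\sim\Lambda\,\bar c^{-\nu}$ as $\bar c\to\infty$.*

A single inequality at zero reserve and zero dividend rate therefore decides whether reinsurance has value at any state. The next theorem gives that value below the critical markup.

**Theorem 3.3.** *Fix $\rho\in[0,1)$. As $\bar c\to\infty$,*
$$G\big(\rho\,b^*(\bar c),\bar c\big)\sim\frac{\sigma^2(f_\infty')^2}{4mf_\infty}\;b^*(\bar c)^2\int_{\underline a}^1\Big(a^\nu-\frac\rho a\Big)_+^2\,da .$$

**Corollary 3.4.** *If $\bar c=\infty$, then $V\equiv V^0$ for every $b\ge0$.*

**Remark 3.1.** The proof of Theorem 3.3 attains all but an arbitrarily small fraction of the gain with the following policy. Starting from the reserve $\ell(1)$, lower the retention in small steps, leaving level $a$ when the reserve first falls to
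$$\ell(a)=\frac{\sigma^2f_\infty'}{2mf_\infty}\,b^*(\bar c)\,(a^{\nu+1}-\rho).$$

**Remark 3.2.** Whenever $V\equiv V^0$, the same holds for every subset of $\mathscr A$ containing $1$, and so for finite sets of retention levels. The assumption that $\mathscr C$ is an interval is used throughout.

## 4 Derivation of the Marginal Value of Retention

Measure time in units of $1/q$ and money in units of $\sigma/\sqrt{2q}$. From now on, except in Sections 5 and 6, we therefore take $q=1$ and $\sigma^2=2$. Then $D=1+2m^2/3$.

### 4.1 Ratcheting without reinsurance

Let $F(u,c;m,K)$ be the value without reinsurance for reserve $u$, drift $m$ and cap $K$. We use the curve strategy of Albrecher, Azcue and Muler (2022). Since we need caps far above the drift, and smooth dependence on $(m,K)$, we include a derivation.

Write $\mathcal L_0\varphi=\varphi''+(m-c)\varphi'-\varphi$ and $\mathcal L^c\varphi=\mathcal L_0\varphi+c$. Let $r=r(c)>0$ solve $c=m+1/r-r$. Then $r$ decreases in $c$, and the conditions $cr>1$, $r<m$ and $mc>1$ are equivalent. Put
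$$B(u)=c(1-e^{-ru}),\qquad w(u)=e^{u/r}-e^{-ru},\qquad p(u)=e^{(m-c)u}w(u)=e^{ru}-e^{-u/r}.$$
The solutions of $\mathcal L^cU=0$ with $U(0)=0$ are $U=B+kw$, and
$$U'(u)=r(c+k)e^{-ru}+(k/r)e^{u/r}.\tag{1}$$
Define
$$I(z):=\int_0^zp(u)\,(U'(u)-1)\,du .$$

Call $(c,k)\in[0,\infty)^2$ *regular* if some $\zeta>0$ satisfies $I(\zeta)=0$ and $U'(\zeta)<1$. In that case $U'$ is strictly convex by (1). Hence $U'(0)>1$, and $U'-1$ changes sign exactly once on $[0,\zeta]$. The point $\zeta$ is unique, and it is smooth in $(c,k,m)$ by the implicit function theorem. Consider the equation
$$k'(c)=-\frac{\partial_cB+k\,\partial_cw}{w}\bigg|_{u=\zeta(c,k)}.\tag{2}$$
Along a solution, we write $U(u,c)$ and $\zeta(c)$.

**Lemma 4.1.** *The solution of (2) through a regular point extends backward to $c=0$ through regular points. It has the following properties.*

1. *$U_c=U_{cu}=0$ at $u=\zeta(c)$, $U_c<0$ on $(0,\zeta(c))$, and $U_{cu}(0,c)<0$.*
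2. *$k'<0$ wherever $k=0$, and $\zeta'>0$.*
3. *$U-uU_u>0$ on $(0,\zeta(c)]$, and $U_{uu}(0,c)<0$.*

If $mK>1$, then $(K,0)$ is regular, because $U'(0)>1$ and $U'$ decreases to $0$. Take the solution with $k(K)=0$. Extend $\zeta^{-1}$ by $0$ below $\zeta(0)$ and by $K$ above $\zeta(K)$, and set $\hat c(u,c):=c\vee\zeta^{-1}(u)$.

**Proposition 4.2.** *If $mK>1$, then $F(u,c)=U(u,\hat c(u,c))$. This function is $C^1$ in $(u,c,m,K)$. It satisfies $F_u=U_u(u,\hat c)$, $F_{uu}=U_{uu}(u,\hat c)$, $F_c\le0$, $F_m\ge0$ and $\mathcal L^cF\le0$. The policy $C(t)=\hat c(\max_{s\le t}X_s,c)$ is optimal.*

The next lemma gives two situations in which even cancellable cover is useless.

**Lemma 4.3.** *Let $mK>1$, $\beta\ge0$, $\mu=m+\beta$ and $c_0\in[0,K]$. Suppose that $\beta\ge m$ or $2r(c_0)\le\mu$. Then, for all $a\in[0,1]$, $u\ge0$ and $c\in[c_0,K]$,*
$$a^2F_{uu}+(\mu a-\beta-c)F_u-F+c\le0 .$$

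### 4.2 Large caps

Let $m$ range over a compact interval $\mathcal M\subset(0,\infty)$. All estimates below are uniform in $m\in\mathcal M$. For large $c$, we replace $k$ by the variable $\eta$ defined by
$$k\,w(\zeta)=mr^2\eta .$$

**Lemma 4.4.** *For small $r_0>0$, the pairs $(r,\eta)\in(0,r_0]\times[0,\frac12]$ smoothly parametrize regular points, with $\partial_\eta k>0$. In these coordinates, (2) becomes*
$$r\frac{d\eta}{dr}=R(\eta,r,m),\qquad R(\eta,0,m)=R_0(\eta):=1-\eta-\frac{2D\eta}{1-\eta},\tag{3}$$
*where $R$ is smooth up to $r=0$.*

The zero of $R_0$ in $[0,\frac12]$ is $\eta_*=D+1-\sqrt{D(D+2)}$. Since $(1-\eta_*)^2=2D\eta_*$,
$$R_0'(\eta_*)=-1-\frac{2D}{(1-\eta_*)^2}=-1-\frac1{\eta_*}=-\nu .$$
This is the origin of the exponent.

Shrink $r_0$ so that $2r_0\le\min\mathcal M$ and, for $r\le r_0$ and $\eta\in[0,\frac12]$,
$$R(0,r,m)>0>R(\tfrac12,r,m),\qquad R_\eta\le-2,\qquad R_{\eta\eta}<0 .\tag{4}$$
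Let $c_1=c_1(m)$ be the rate with $r(c_1)=r_0$. For a cap $K>c_1$, put $y=\log r(K)$. The corresponding solution of (3) starts from $\eta=0$ at $r=e^y$ and stays in $[0,\frac12]$. Denote its value at $r_0$ by $\eta_0(y,m)$.

**Lemma 4.5.** *We have $\partial_y\eta_0=-e^{E}$ for a smooth function $E(y,m)$. As $y\to-\infty$:*

1. *$\eta_0$, $\partial_m\eta_0$ and $E-\nu(m)y$ converge uniformly to continuous functions of $m$.*
2. *$\partial_m^2\eta_0=O(1)$, $\partial_mE=O(|y|)$, $\partial_yE=O(1)$, and eventually $\partial_yE\ge1$.*

### 4.3 The effect of the retention level

Let $S(x,a,c)$ be the value when the retention is frozen at $a>0$. Dividing the reserve by $a$ gives
$$S(x,a,c)=a\,F\Big(\frac xa,\frac ca;m_a,K_a\Big),\qquad \beta_a=\frac ba,\quad m_a=\mu-\beta_a,\quad K_a=\frac{\bar c}a .$$
Hence, when $m_aK_a>1$, we have $\partial_aS=\Delta(x/a,c/a;m_a,K_a,\beta_a)$, where
$$\Delta(u,c;m,K,\beta):=(F-uF_u)-cF_c+\beta F_m-KF_K .\tag{5}$$
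The last term shows why the cap matters. Ceding risk shrinks the business, so the cap becomes looser relative to it.

Recall that $f=F_u(0,0)$, and put $h(m,K):=Kf_K/f_m$.

**Proposition 4.6.** *As $K\to\infty$, the following hold uniformly in $m\in\mathcal M$.*

1. *$f\to f_\infty$, $f_m\to f_\infty'$ and $K^{\nu(m)}h\to\Lambda(m)$. The limits are positive and continuous.*
2. *$\partial_m\log h=O(\log K)$, and eventually $\partial_Kh\le0$.*
3. *Eventually, $\Delta\ge0$ for all $(u,c)$ whenever $\beta\ge h$.*
4. *Uniformly in $\beta\in[0,h]$,*
$$\inf_{u,c}\Delta\ge-(1+o(1))\frac{(f'_\infty)^2}{2mf_\infty}(h-\beta)^2,$$
*and, for $u=O(h)$,*
$$\Delta(u,0)=\tfrac12mf_\infty u^2-f_\infty'(h-\beta)u+o(h^2).$$

## 5 Illustrations

The exponent depends only on the ratio $m^2/(q\sigma^2)$.

| $m^2/(q\sigma^2)$ | $\to0$ | $0.75$ | $3$ | $9$ | $71.1$ |
|---|---|---|---|---|---|
| $D$ | $1$ | $2$ | $5$ | $13$ | $95.8$ |
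| $\nu$ | $4.73$ | $6.83$ | $12.92$ | $28.96$ | $194.6$ |

The last column uses the base parameters $\mu=6$, $b=2$, $\sigma=1.5$, $q=0.1$ of Boonen and Dela Vega (2024), with our intervals in place of their finite sets. Here $b<m=4$, so cancellable cover has value for every finite cap. Irreversible cover has none once the cap is large enough.

The exponents are asymptotic. The table does not indicate how large the cap must be before the power law is accurate.

## 6 Conclusion

When dividend rates range over an interval and markups are nonnegative, irreversible proportional reinsurance owes its value entirely to the dividend cap. For large caps, we have determined the critical markup exactly and the value of the option to leading order.

We have not made $\bar c_0$ or $\Lambda$ explicit. For $q\sigma^2/(2m)<\bar c<\bar c_0$, we prove only that $0<b^*(\bar c)\le m$. Finite sets of dividend rates and drawdown constraints are natural next cases.

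## Appendix A. Proofs of the Intermediate Lemmas and Propositions

**Proof of Lemma 2.1.** Stop at a bounded stopping time $T\le\tau$ up to which $X$ is bounded. On each interval of a time grid, freeze the last two arguments of $\Phi$ and apply Itô's formula in $x$. Updating these arguments at a grid point can only decrease $\Phi$.

Take expectations and let the mesh tend to zero. Monotone paths have countably many jumps, so bounded convergence gives
$$\mathbb E\Big[e^{-qT}\Phi(X_T,A(T),C(T))+\int_0^Te^{-qt}C(t)\,dt\Big]\le\Phi(x,1,c)+\mathbb E\int_0^Te^{-qt}\mathcal L^{A(t),C(t)}\Phi\,dt .$$
Use $\Phi\ge0$ and $\mathcal L^{a,c}\Phi\le0$, and let $T\uparrow\tau$. ∎

**Proof of Lemma 4.1.** For any smooth $\varphi$ with $\varphi(0)=0$, differentiation verifies that
$$p(u)w(u)\,(\varphi/w)'(u)=\int_0^up\,\mathcal L_0\varphi .\tag{6}$$

*Property 1.* The function $Z=U_c$ satisfies $\mathcal L_0Z=U'-1$ and $Z(0)=0$, and $Z(\zeta)=0$ by (2). By (6), $(Z/w)'$ has the sign of $I$, which is positive on $(0,\zeta)$ and zero at $\zeta$. So $Z/w$ increases strictly to $0$ on $[0,\zeta]$, and $Z'(\zeta)=0$.

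*Property 2.* If $k=0$, then $I<0$ on $(\zeta,\infty)$. Hence $Z/w$ decreases there from $0$ to its limit, which is $k'$. Thus $k'<0$, and $k$ stays nonnegative as $c$ decreases.

Next, $Y=U_{cc}$ satisfies $\mathcal L_0Y=2Z'$ and $Y(0)=0$. Differentiating $Z=Z'=0$ along the curve gives $Y(\zeta)=0$ and
$$Y'(\zeta)=-Z''(\zeta)\zeta'=(1-U'(\zeta))\zeta'.$$
By (6) and $p'>0$,
$$p(\zeta)(1-U'(\zeta))\,\zeta'=2\int_0^\zeta pZ'=-2\int_0^\zeta p'Z>0 .$$

*Property 3.* Since $U''$ is increasing and $U'(\zeta)<U'(0)$, we have $U''(0)<0$. Since $(U-uU')'=-uU''$, the function $U-uU'$ first increases and then possibly decreases. It therefore suffices to consider $u=\zeta$.

Let $u_1$ be the zero of $U'-1$ in $(0,\zeta)$. Because $p$ increases,
$$U(\zeta)-\zeta=\int_0^\zeta(U'-1)\Big(1-\frac{p}{p(u_1)}\Big)du>0 .$$
Hence $U(\zeta)>\zeta>\zeta U'(\zeta)$.

*Continuation.* Suppose the solution exists and is regular on an interval with left endpoint $c_0\ge0$. From $kw'(\zeta)<1$ we get $k<r\le r(0)$. As $c\downarrow c_0$, the slope $U_u(0,c)>1$ increases and $\zeta$ decreases. So $k$ and $\zeta$ converge. The limit $\zeta_0$ is positive, because $U_{uu}$ is bounded and $U_u(\zeta,c)<1$.

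In the limit, $I(\zeta_0)=0$ and $U'(\zeta_0)\le1$. Suppose equality holds. The convex function $U'-1$ takes negative values on $(0,\zeta_0)$, so $U''(\zeta_0)>0$. Then
$$\frac d{dc}U_u(\zeta(c),c)=U_{uu}\,\zeta'>0$$
just above $c_0$. This gives $U_u(\zeta(c),c)>1$ there, a contradiction. The limit is therefore regular, and the solution continues. ∎

**Proof of Proposition 4.2.** Let $\tilde F=U(u,\hat c)$. The map $\hat c$ is locally Lipschitz in all variables, and $U_c=U_{cu}=0$ on the curve. Hence
$$\tilde F_u=U_u(u,\hat c),\quad \tilde F_{uu}=U_{uu}(u,\hat c),\quad \tilde F_m=U_m(u,\hat c),\quad \tilde F_c=U_c\mathbf 1_{\{u\le\zeta(c)\}}\le0,$$
and these functions are continuous. Also, $\tilde F_K=U_K(u,\hat c)$ for $u<\zeta(K)$, while $\tilde F_K=\partial_cB|_{c=K}$ for $u>\zeta(K)$. These agree at $\zeta(K)$, since $U_c+U_K=\partial_cB$ at $c=K$.

We have $\mathcal L^c\tilde F=(\hat c-c)(\tilde F_u-1)\le0$, because $\tilde F_u<1$ when $\hat c>c$. Lemma 2.1 gives $F\le\tilde F$.

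The stated policy leads to an equation with a Lipschitz path-dependent drift, which has a strong solution. Along it, $\mathcal L^{C(t)}\tilde F=0$ and $\tilde F_c\,dC=0$. Since $\tilde F$ is bounded and vanishes at $u=0$, Itô's formula shows that the payoff is $\tilde F$. Finally, $F_m\ge0$ because a larger drift raises every path. ∎

**Proof of Lemma 4.3.** The expression equals
$$\mathcal L^cF-(1-a)\big[(1+a)F_{uu}+\mu F_u\big].\tag{7}$$
Since $F_u>0$, it suffices to prove that $g:=2U''+\mu U'\ge0$ at every rate $c\ge c_0$. By (1),
$$e^{ru}g(u)=(\mu-2r)\,r(c+k)+(\mu+2/r)(k/r)\,e^{(r+1/r)u}.$$
This is nonnegative if $2r\le\mu$, and it is always nondecreasing in $u$. The equation $\mathcal L^cU=0$ gives
$$g(0)=2c\,(U'(0)-1)+(\beta-m)U'(0),\tag{8}$$
which is nonnegative if $\beta\ge m$. ∎

**Proof of Lemma 4.4.** Substitute $\zeta=2m-r\xi$, with $\xi$ bounded. In this proof, $O(r^j)$ denotes $r^j$ times a function that is smooth up to $r=0$. Terms containing $e^{-\zeta/r}$ are $O(r^j)$ for every $j$.

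Using $cr=1+mr-r^2$, we compute
$$\begin{aligned}\int_0^\zeta p\,(B'-1)&=cr\zeta-\frac{e^{r\zeta}-1}{r}-\frac{cr^2}{1+r^2}+r+O(r^3)\\&=r\zeta\Big(m-\frac\zeta2\Big)-r^2\Big(\zeta+\frac{\zeta^3}6+m\Big)+O(r^3)\\&=mr^2\,[\xi-2D-1+O(r)].\end{aligned}$$
Also, $w(\zeta)^{-1}\int_0^\zeta pw'=1+O(r)$. Therefore
$$I(\zeta)=mr^2[\xi+\eta-2D-1+O(r)].$$
By the implicit function theorem, $I(\zeta)=0$ has a smooth solution $\xi=2D+1-\eta+O(r)$.

Since $w'(\zeta)/w(\zeta)=1/r+O(r)$, we obtain
$$U'(\zeta)=1-mr(1-\eta)+O(r^2)<1,\qquad \partial_\eta k=\frac{mr^2}{w(\zeta)}\,[1-\eta+O(r)]>0 .$$
This proves the first assertion.

Equation (2) is equivalent to
$$\frac d{dr}(mr^2\eta)=-\partial_rB(\zeta)+mr^2\eta\,\frac{w'(\zeta)}{w(\zeta)}\,\frac{d\zeta}{dr},\tag{9}$$
where $\partial_rB$ is taken at fixed $u$. The expansion
$$B(u)=u+r\Big(mu-\frac{u^2}2\Big)+r^2\Big(\frac{u^3}6-\frac{mu^2}2-u\Big)+O(r^3)$$
gives
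$$\partial_rB(\zeta)=mr[\xi-2D-2+O(r)]=-mr[1+\eta+O(r)].$$
Write $\dot\eta=r\,d\eta/dr$. Then $d\zeta/dr=-\xi+(1+O(r))\dot\eta+O(r)$. Dividing (9) by $mr$ yields
$$(1-\eta+O(r))\,\dot\eta=1-\eta-\eta\xi+O(r)=(1-\eta)^2-2D\eta+O(r),$$
which is (3). ∎

**Proof of Lemma 4.5.** Use $s=\log r$ as the independent variable, and put $s_0=\log r_0$. Let $\eta(s;y)$ be the solution with $\eta(y;y)=0$. The variational equations give
$$\partial_y\eta(s;y)=-R(0,e^y,m)\exp\int_y^sR_\eta,\qquad \partial_m\eta(s;y)=\int_y^sR_m\exp\Big(\int_{s'}^sR_\eta\Big)ds' .\tag{10}$$
Thus $E=\log R(0,e^y,m)+\int_y^{s_0}R_\eta\,ds$.

*Part 1.* By (4), any two solutions approach each other at exponential rate at least $2$. Hence $\eta(s;y)$ converges as $y\to-\infty$ to a solution $\eta_\infty(s)$, and
$$|\eta(s;y)-\eta_\infty(s)|\le e^{-2(s-y)}.$$
Let $\bar\eta$ solve $\bar\eta'=R_0(\bar\eta)$ with $\bar\eta(0)=0$. Since $R-R_0=O(e^s)$, the same contraction gives
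$$|\eta(s;y)-\bar\eta(s-y)|=O(e^s),\qquad |\bar\eta(s)-\eta_*|\le e^{-2s},\qquad |\eta_\infty(s)-\eta_*|=O(e^s).$$

Compare $\eta(s;y)$ with $\bar\eta(s-y)$ on $[y,y/2]$, and with $\eta_\infty(s)$ on $[y/2,s_0]$. This yields
$$\int_y^{s_0}(R_\eta+\nu)\,ds\longrightarrow\int_0^\infty\big(R_0'(\bar\eta)+\nu\big)ds+\int_{-\infty}^{s_0}\big(R_\eta(\eta_\infty,e^s,m)+\nu\big)ds .$$
Both integrals converge absolutely, because $R_0'(\eta_*)=-\nu$. So $E-\nu y$ converges.

The second expression in (10) converges as well, because its exponential factor is at most $e^{-2(s-s')}$. All these bounds are uniform in $m$, so the limits are continuous.

*Part 2.* By (10), $\partial_m\eta$ is bounded, which gives $\partial_mE=O(|y|)$. The function $\partial_m^2\eta$ solves a linear equation with coefficient $R_\eta\le-2$ and bounded forcing, so it is bounded too. Finally,
$$\partial_yE=O(e^y)-R_\eta(0,e^y,m)+\int_y^{s_0}R_{\eta\eta}\,\partial_y\eta\,ds .$$
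The integral is bounded and nonnegative by (4) and (10), and $-R_\eta\ge2$. ∎

**Proof of Proposition 4.6.** For $c\le c_1$, the cap affects $U$ only through $\eta_0$. By Lemmas 4.1 and 4.4, we may write $U=\mathcal U(u,c,\eta_0,m)$, where $\mathcal U$ is smooth for $0\le c\le c_1(m)$ and $\eta_0\in[0,\frac12]$. The flow of the scalar equation (2) has a positive derivative in its initial value. Hence $f=\mathcal F(\eta_0,m)$, with $\mathcal F$ smooth and $\mathcal F_\eta>0$.

With $r=r(K)=e^y$, the chain rule gives
$$Kf_K=\mathcal F_\eta\,e^E\,\frac{1+mr-r^2}{1+r^2},\qquad f_m=\mathcal F_m+\mathcal F_\eta\Big(\partial_m\eta_0-\frac{re^E}{1+r^2}\Big).\tag{11}$$
The same formulas give $KU_K$ and $U_m$, with $\mathcal U$ in place of $\mathcal F$.

*Part 1.* Since $Kr\to1$, Lemma 4.5 shows that $f$, $f_m$ and $K^{\nu+1}f_K$ converge. The last limit is positive, and $f_\infty>1$.

The limit $\psi$ of $U_m(\cdot,0)$ is nonnegative near $0$. It satisfies $\psi(0)=0$, $\psi'(0)=f'_\infty$ and $\mathcal L_0\psi=-U_u$. If $f'_\infty$ were zero, then $\psi''(0)=-f_\infty<0$, which is impossible. So $f_\infty'>0$, and part 1 follows.

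*Part 2.* By (11), $\log h-E$ is a smooth function of $(\eta_0,\partial_m\eta_0,e^E,r,m)$ on a compact set. By Lemma 4.5, the $y$-derivatives of these arguments tend to zero; for the second one, use $\partial_y\partial_m\eta_0=-e^E\partial_mE$. Their $m$-derivatives are bounded.

Hence $\partial_y\log h$ is bounded and eventually positive, and $\partial_m\log h=O(|y|)$ at fixed $y$. Part 2 follows, since $\partial_Ky<0$ and $\partial_my=O(r)$.

*Parts 3 and 4.* By Proposition 4.2, $\Delta(u,c)=\Delta(u,\hat c)$.

First let $\hat c\ge c_1$. Since $2r(c_1)\le m\leq m+\beta$, Lemmas 4.3 and 2.1 show that no constant retention below $1$ beats retention $1$ at markup $\beta$. As $\Delta$ is the derivative in the retention at $1$, we get $\Delta\ge0$.

It remains to treat $c\le c_1$ and $u\le\zeta(c)$. There,
$$\frac\Delta u=uP+cQ+\beta\frac{U_m}u-\frac{KU_K}u,\qquad P=\frac{U-uU_u}{u^2},\quad Q=-\frac{U_c}u .$$
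The functions $P$ and $Q$ extend continuously to a compact set of points $(u,c,\eta_0,m)$. By Lemma 4.1, $P>0$ and $Q\ge0$, with $Q>0$ at $u=0$. Consequently,
$$uP+cQ\ge\kappa(u+c)$$
for some $\kappa>0$ independent of $K$. Moreover, $P(0,0)=-\frac12U_{uu}(0,0)=\frac12mf$.

The functions $U_m/u$ and $K^{\nu+1}U_K/u$ are Lipschitz in $(u,c)$, uniformly in $K$. At the origin they equal $f_m$ and $K^{\nu+1}f_K$. For $0\le\beta\le h=O(K^{-\nu})$, it follows that
$$\frac\Delta u=uP+cQ-f_m(h-\beta)+O\big(K^{-\nu}(u+c)\big)=(1+o(1))(uP+cQ)-f_m(h-\beta).\tag{12}$$

Taking $\beta=h$ gives $\Delta\ge0$. The same holds for larger $\beta$ because $F_m\ge0$, which proves part 3.

By (12), $\Delta<0$ forces $u+c=O(h)$, and there $P=\frac12mf_\infty+o(1)$. Dropping $cQ\ge0$ and minimizing the quadratic in $u$ gives the bound in part 4. Setting $c=0$ in (12) gives the expansion. ∎

## Appendix B. Proofs of the Results in Section 3

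**Proof of Theorem 3.1.** Put $K=\bar c$ and $r=r(K)$. In our units, $b^{\rm rev}=\max\{m,2r-m\}$.

*Case $mK\le1$.* Here $r\ge m$. Take $B$ at the rate $K$. Then $B'\le1$, so $\mathcal L^cB=(K-c)(B'-1)\le0$ and $F=B$, as in Albrecher, Azcue and Muler (2022, Proposition 5.1). The bracket in (7) equals $(\mu-(1+a)r)B'$.

If $b\ge2r-m$, the bracket is nonnegative, and Lemma 2.1 gives $V^{\rm rev}=V^0$. Otherwise, $\mathcal L^{a,K}B>0$ for some admissible $a<1$. By Itô's formula, the constant policy $(a,K)$ then beats $B$. Thus $b^*=b^{\rm rev}=2r-m$.

*Case $mK>1$.* Here $b^{\rm rev}=m$. If $b\ge m$, Lemmas 4.3 and 2.1 give $V^{\rm rev}=V^0$.

If $b<m$, then (8) is negative at $c=0$. By (7), there are an admissible $a<1$ and $\delta>0$ such that $\mathcal L^{a,0}F>0$ on $[0,\delta]$. Use the policy $(a,0)$ until the reserve leaves $(0,\delta)$, and the optimal policy without reinsurance afterwards. By Itô's formula, this beats $F$.

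Finally, $\partial_Kk=-k'(K)>0$ at $c=K$, and the variational equation of (2) preserves this sign. Thus $f_K>0$. By (5),
$$\lim_{u\downarrow0}\Delta(u,0;m,K,b)/u=bf_m-Kf_K .\tag{13}$$
When this is negative, a constant retention slightly below $1$ beats retention $1$ at some reserve. This happens for all small $b$, so $b^*>0$. ∎

For the remaining proofs, take $\mathcal M=[m/2,m]$, $b\le m$ and $\bar c$ large. Put $a_1=2b/\mu\le1$. For $a\in[a_1,1]$ with $a>0$, we have $m_a\in\mathcal M$ and $K_a\ge\bar c$, so Proposition 4.6 applies.

**Lemma B.1.** *Let $\phi\ge0$ be bounded and continuous on $(0,1]$. Suppose that $\partial_aS(x,a,c)\ge-\phi(a)$ for all $x,c$ and all positive $a\in[a_1,1]$. Then $G(b,\bar c)\le\int_{\underline a}^1\phi(a)\,da$.*

*Proof.* Set
$$\Phi(x,a,c)=S(x,a\vee a_1,c)+\int_{\underline a}^a\phi .$$
This function is nonnegative, nondecreasing in $a$, and nonincreasing in $c$.

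For $a\ge a_1$, Proposition 4.2 and scaling give $\mathcal L^{a,c}\Phi\le0$. For $a<a_1$, note that $\beta_{a_1}=m_{a_1}=\mu/2$. The same inequality then follows from Lemma 4.3, applied to the relative retention $a/a_1$. Lemma 2.1 proves the claim unless $a_1=\underline a=0$.

In that case, apply Lemma 2.1 to the policy $(A\vee\varepsilon,C)$. Along a sequence $\varepsilon\downarrow0$, the reserves converge locally uniformly almost surely. The lower limit of the ruin times is therefore at least $\tau$, and Fatou's lemma gives the same bound for $(A,C)$. ∎

**Proof of Theorem 3.2.** If $b<h(m,\bar c)$, then (13) is negative and $G>0$.

Now let $b=h(m,\bar c)$, and define
$$\chi(a)=\log\big(h(m_a,K_a)/\beta_a\big),\qquad a\in[a_1,1].$$
Then $\chi(1)=0$. At any zero of $\chi$, we have $\beta_a=h=O(K_a^{-4})$, since $\nu>4$. By part 2 of Proposition 4.6, at such a zero
$$a\chi'(a)=1+\beta_a\,\partial_m\log h-K_a\,\partial_K\log h\ge1-O(K_a^{-4}\log K_a)>0$$
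once $\bar c$ is large. Every zero of $\chi$ is thus an upward crossing, so $\chi\le0$ on $[a_1,1]$.

Part 3 of Proposition 4.6 gives $\partial_aS\ge0$, and Lemma B.1 with $\phi=0$ gives $G=0$. By monotonicity in $b$, the same holds for all larger markups. Hence $b^*=h(m,\bar c)$, and part 1 of Proposition 4.6 gives the asymptotics. ∎

**Proof of Theorem 3.3.** Write $b^*=b^*(\bar c)$, $b=\rho b^*$ and $\Gamma=(f_\infty')^2/(2mf_\infty)$.

*Upper bound.* If $\partial_aS<0$ somewhere at level $a$, then $\beta_a<h(m_a,K_a)$. In that case,
$$0\le m-m_a\le\beta_a=O(K_a^{-4}),$$
so $K_a^{-\nu(m_a)}=(1+o(1))K_a^{-\nu(m)}$. It follows that $h(m_a,K_a)=(1+o(1))\,a^\nu b^*$, uniformly over such $a$.

Fix $\varepsilon>0$. By part 4 of Proposition 4.6, for large $\bar c$ we may apply Lemma B.1 with
$$\phi(a)=(1+\varepsilon)\,\Gamma\,(b^*)^2\big((1+\varepsilon)a^\nu-\rho/a\big)_+^2 .$$
Letting $\bar c\to\infty$ and then $\varepsilon\downarrow0$ gives the upper bound.

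*Lower bound.* Fix levels $1=\alpha_0>\dots>\alpha_n>\underline a\vee\rho^{1/(\nu+1)}$, and put
$$x_i=b^*v_i,\qquad v_i=\frac{f'_\infty}{mf_\infty}\big(\alpha_i^{\nu+1}-\rho\big).$$
The curves $\zeta$ stay away from $0$ as the cap grows. So there is $\delta>0$ such that, for large $\bar c$, each $S(\cdot,\alpha_i,0)$ solves $\mathcal L^{\alpha_i,0}S=0$ on $[0,\delta]$.

Start from $x_0$ and pay no dividends. For $i=0,\dots,n-1$, lower the retention from $\alpha_i$ to $\alpha_{i+1}$ at the first time $T_i$ at which the reserve reaches $x_i$. Let $T^\delta$ be the hitting time of $\delta$. From time $T_{n-1}\wedge T^\delta$ on, freeze the retention and follow the optimal dividend policy for that level.

By Itô's formula and the strong Markov property, the payoff exceeds $V^0(x_0,0)$ by
$$\sum_{i=0}^{n-1}\mathbb E\big[e^{-T_i}\mathbf 1_{\{T_i<T^\delta\}}\big]\,\big[S(x_i,\alpha_{i+1},0)-S(x_i,\alpha_i,0)\big].$$
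Each expectation tends to $1$, because $x_0\to0$, the drift is bounded, and the volatility is bounded below.

For $a\in[\alpha_n,1]$, we have $m_a=m+O(b^*)$. Hence $h(m_a,K_a)\sim a^\nu b^*$, which eventually exceeds $\beta_a$. The expansion in part 4 of Proposition 4.6 gives
$$\liminf_{\bar c\to\infty}\frac{G(b,\bar c)}{(b^*)^2}\ge\sum_{i=0}^{n-1}\int_{\alpha_{i+1}}^{\alpha_i}\Big[f_\infty'\Big(a^\nu-\frac\rho a\Big)\frac{v_i}a-\frac{mf_\infty}2\,\frac{v_i^2}{a^2}\Big]da .$$
At $a=\alpha_i$, the integrand equals $\Gamma(a^\nu-\rho/a)^2$. Refining the levels and letting $\alpha_n$ decrease to its lower bound gives
$$\Gamma\int_{\underline a}^1(a^\nu-\rho/a)_+^2\,da .$$
In the original units, $\Gamma$ becomes $\sigma^2(f'_\infty)^2/(4mf_\infty)$. ∎

**Proof of Corollary 3.4.** Let $(A,C)$ be admissible without a cap, and let $K>c$. Replacing $C$ by $C\wedge K$ can only delay ruin. By monotone convergence,
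$$J(x;A,C)\le\liminf_{K\to\infty}J(x;A,C\wedge K)\le V^0(x,c)+\lim_{K\to\infty}G(0,K),$$
where $V^0$ is the value without reinsurance and without a cap. The last limit is zero by Theorems 3.2 and 3.3. ∎
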